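# Robust sparse kernel regression from high-precision responses via imaginary bandwidths

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a deterministic polynomial-time algorithm, RIB, that recovers a sparse Gaussian (RBF) kernel expansion when a fully adaptive adversary corrupts any fixed fraction below 1/2 of the $n$ responses. The expansion may use $\Omega(n)$ of the training points as centers, with arbitrary real coefficients, in any dimension. Both the breakdown point and the order of the sparsity are optimal. The covariates must come from smooth distributions and lie on a polynomially fine grid, and the squared bandwidth must be a ratio of polynomially bounded integers. The error bound amplifies dense noise by $2^{\mathrm{poly}}$, so clean responses need polynomially many correct bits. No incoherence is assumed at the actual bandwidth. Lattice reduction moves the problem to imaginary bandwidths, and a sieve argument shows that one of these is incoherent whatever the adversary does. Under the same conditions, RIB also handles any fixed dictionary of Gaussians or sinusoids indexed by grid points, using a number of samples quadratic in the sparsity.

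## 1 Introduction and problem statement

Take covariates $x_1,\dots,x_n$ and candidate centers $z_1,\dots,z_N$ in $\mathbb R^d$, and let $G_{ij}=\exp(-\|x_i-z_j\|_2^2/h^2)$. We observe

$$y=G\alpha^*+b^*+e^*,\qquad \|\alpha^*\|_0\le s,\quad \|b^*\|_0\le k,\quad \|e^*\|_2\le\eta. \tag{1}$$

An adversary chooses $b^*$, and $e^*$ accounts for finite precision. When the centers are the training points, $G$ is the Gram matrix and the signal is a kernel machine with $s$ support vectors. How large can $s$ and $k$ be if $\alpha^*$ must be found in polynomial time?

Mukhoty, Dutta and Kar (2021) approach robust kernel regression through *incoherence*: no signal should resemble a sparse vector. For the RBF kernel, their algorithm APIS provably tolerates $\sqrt n$ corruptions in a model of at most logarithmic rank. Incoherence at the given bandwidth cannot in general support large models together with a constant corruption rate. A sum of $s$ Gaussians can be exponentially concentrated on a small constant fraction of the data (Proposition 1).

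**Key idea:** On a grid, the entries of $G$ are powers of one transcendental number $q$. Thus $G=G(q)$ for a matrix $G(X)$ of monomials. From $y$ we compute polynomial vectors that are explained by the same centers and the same corrupted positions for *every* generic value of $X$. We then choose $X$ near a root of unity. This makes $h^2$ nearly imaginary and turns the Gaussians into nearly orthogonal waves.

**Algorithm 1: RIB (Recovery via Imaginary Bandwidths)**

*Input:* $y,\eta,s,k$, the matrix $G(X)$, the number $q$, a weight $\lambda>0$, and a list of discs in $\mathbb C$.

1. Compute a polynomial matrix $Z(X)$ from $y$ by lattice reduction (Lemma 2). Set $E=n\deg G+\deg Z$.
2. For each disc, choose $E+1$ equally spaced points of $\mathbb Q(\mathrm i)$ in it. For each such point $w$ and each column $\zeta$ of $Z$, solve the linear program
$$\min\ \lambda\|\alpha\|_1+\|b\|_1\quad\text{subject to}\quad G(w)\alpha+b=\zeta(w). \tag{2}$$
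Let $\Omega'$ and $S'$ be the unions of the supports of the $\alpha$'s and $b$'s found for this disc. Keep the pair if $|\Omega'|\le s$ and $|S'|\le k$.
3. For each kept pair, fit $y$ by least squares using the columns $\Omega'$ of $G(q)$ and the columns $S'$ of the identity. Return the coefficients $\hat\alpha$ of the best fit.

### 1.1 A guide to the results

1. *What is guaranteed?* Under the data model of Sect. 4, RIB tolerates $k=(1/2-\delta)n$ corruptions with $s=\Omega_\delta(n)$ support vectors. See Theorem 2(a).
2. *Must the centers be random or well separated?* No. Theorem 2(b) allows any fixed distinct grid points once $n\gtrsim\delta^{-2}s^2\log(eN)$.
3. *Must the coefficients be discrete?* No. The entries of $\alpha^*$ and $b^*$ are arbitrary reals.
4. *What is the price?* Precision. Proposition 1 shows that noise amplification exponential in $s$ can be unavoidable, though our bound is much larger than that. The running time is a polynomial of high degree, and we report no experiments.

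## 2 The intuition behind RIB

**Why the bandwidth can be changed.** Suppose $y=\alpha\,(q^3,q^7)$ for an unknown real $\alpha$. Then $q^4y_1-y_2=0$. This is an integer relation among the numbers $q^jy_i$, and it does not involve $\alpha$. In general, the statement that $y$ is spanned by certain columns of $[G(q),I]$ is a system of such relations, whose coefficients are minors. There are exponentially many choices of columns, but only polynomially many numbers $q^jy_i$. One lattice reduction therefore captures the relations without knowing the columns. Once found, the relations can be evaluated at any $X$.

**Why roots of unity help.** Let $\ell$ be an odd prime and $\omega=e^{2\pi\mathrm i/\ell}$. The functions $u\mapsto\omega^{\|u-t\|_2^2}$ on $(\mathbb Z/\ell)^d$ are orthonormal for distinct $t$. Neighboring centers, which are almost indistinguishable at a real bandwidth, become orthogonal.

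**Why many primes help.** Against one prime, the adversary can corrupt the points where some combination of these waves is large. However, the residues of a covariate modulo two primes are nearly independent, and the adversary must use one corrupted set for all primes. For at least one prime, that set carries little more than its proportional share of every relevant signal. This is what gives breakdown point 1/2.

## 3 Related works and contributions in context

### 3.1 Robust non-parametric regression

The closest work is Mukhoty et al. (2021). Their signal lies in the top $s$ eigenvectors of the Gram matrix. For uniform covariates on the circle and a restricted range of bandwidths, they allow $k\le\sqrt n$ and $s=O(\log n/\log\log n)$. On higher-dimensional spheres their sample size is exponential in $d$. Du et al. (2018) and Zhao and Wan (2023) obtain error rates for smoothness classes, where exact recovery at a constant adaptive corruption rate is impossible.

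**Comparison:** RIB reaches $k=(1/2-\delta)n$ and $s=\Omega_\delta(n)$, with a sample size independent of $d$. Our signals are sparse in the kernel columns rather than in the eigenvectors, so neither model contains the other. APIS is much faster and much more stable where it applies. We know of no earlier polynomial-time guarantee for (1) with $s$ and $k$ both linear in $n$ that does not assume a well-conditioned design.

### 3.2 Robust sparse recovery and signal transforms

Programs such as (2) go back to Candès and Tao (2005) and Li (2013). For Gaussian designs, $\ell_1$ decoding breaks down at an adaptive corruption rate of about 0.239 (Dwork et al. 2007; Karmalkar and Price 2019). The threshold is 1/2 when the corrupted set is fixed in advance (Wang et al. 2011).

For $s$ sinusoids, APIS needs $sk<n/9$, and Chen and De (2020) tolerate an adversarial fraction $\Theta(1/s)$. Fernandez-Granda et al. (2016) assume separated frequencies and randomly placed outliers. Kaltofen and Pernet (2014) show that $2s+2k$ values at positive points determine a sparse real polynomial despite $k$ errors, and leave efficient decoding open.

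**Comparison:** Our designs may be extremely ill-conditioned. At high precision, and with smooth random sample points on a grid, Corollary 1 tolerates any fixed adversarial fraction below 1/2.

### 3.3 Sources of the techniques

Finding integer relations by lattice reduction is due to Lenstra et al. (1982) and Håstad et al. (1989). Frank and Tardos (1987) replace a vector by a simpler one that has the same short relations, and Lemma 2 is a polynomial analogue of that idea. Lattice methods have been used for regression with discretely structured coefficients (Gamarnik et al. 2021) and for periodic neurons (Song et al. 2021).

Roots of unity of several prime orders appear in sparse interpolation, including in Kaltofen and Pernet (2014). Our averaging over primes follows the principle of the large sieve (Linnik 1941). We also use the fourth-moment bound of Rudin (1960) and the decoupling device of Bourgain and Tzafriri (1987). The new steps are transporting a corrupted instance between bandwidths and using many bandwidths against one adaptive adversary.

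## 4 RIB: data model, adversary and notation

**Data model:** Fix an integer resolution $L$, and let $\Gamma=L^{-1}\mathbb Z^d\cap[-L,L]^d$. A random point of $\Gamma$ is *$V$-smooth* if it equals $\lfloor L\xi\rfloor/L$, where $\xi$ has a density $\rho$ supported in $[-L,L]^d$ and

$$\int|\rho(x+t)-\rho(x)|\,dx\le V\|t\|_\infty\qquad\text{for all }t\in\mathbb R^d.$$

A standard Gaussian conditioned on this box has $V=O(d)$. The uniform distribution on a cube of side $\sigma$ has $V=2d/\sigma$. Different points may have different densities, so small random perturbations of arbitrary designs are included.

We assume that $h^2$ is a ratio of positive integers that are at most $L$. Set

$$u_i=Lx_i,\qquad t_j=Lz_j,\qquad G_{ij}(X)=X^{\|u_i-t_j\|_2^2},\qquad q=e^{-1/(h^2L^2)}.$$

The inputs $y$ and $\eta>0$ are rational. Complex responses have rational real and imaginary parts.

**Adversary model:** The vectors $\alpha^*$, $b^*$ and $e^*$ may all be chosen after seeing the covariates, the centers and the algorithm.

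**Notation:** For $w\in\mathbb C$, write $|w|_1=|\mathrm{Re}\,w|+|\mathrm{Im}\,w|$, and put $\|v\|_1=\sum_j|v_j|_1$. With this convention, (2) is a rational linear program. The vector $v_T$ agrees with $v$ on $T$ and is zero elsewhere. We write $\Phi(X)=[G(X),I]$, and $\Phi_T$ for its columns indexed by $T$. The column span is denoted $\operatorname{col}$.

## 5 Recovery, breakdown points and precision

Full proofs are in the appendices.

### 5.1 Incoherence at another parameter

**Definition 1.** A pair $\Omega\subseteq[N]$, $S\subseteq[n]$ is *$\lambda$-incoherent at $w\in\mathbb C$* if every nonzero $v\in\mathbb C^N$ satisfies

$$\lambda\|v_\Omega\|_1+\|(G(w)v)_S\|_1<\lambda\|v_{\Omega^c}\|_1+\|(G(w)v)_{S^c}\|_1 .$$

This is the usual null space condition for (2). The next result shows that it need not hold at the parameter that generated the data.

**Theorem 1.** *Let $G(X)\in\mathbb Z[X]^{n\times N}$ be arbitrary. Let $q=e^{\theta A/B}$, with $\theta\in\{-1,-\mathrm i\}$ and positive integers $A,B$. Let $\lambda$ and the centers and radii of the discs be rational. Suppose $\Lambda\ge2$ bounds $n,N,A,B,\deg G$, the number of discs, and the bit lengths of $\lambda$, of each disc and of each coefficient of $G$. Assume:*

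- *(H1) Any set of at most $2s$ columns of $G(X)$ and at most $2k$ columns of $I$ is independent over $\mathbb Q(X)$.*
- *(H2) Every pair $(\Omega,S)$ with $|\Omega|\le s$ and $|S|\le k$ is $\lambda$-incoherent throughout at least one listed disc.*

*Then, on any data (1) with $G=G(q)$, RIB returns an $s$-sparse $\hat\alpha$ with $\|\hat\alpha-\alpha^*\|_2\le2^{\Lambda^{O(1)}}\eta$. It runs in time polynomial in $\Lambda$ and the bit length of $(y,\eta)$.*

### 5.2 Breakdown point for the RBF kernel

**Theorem 2 (main result).** *There is an absolute constant $C$ with the following property. In the model of Sect. 4, let $L\ge(n+N+d+V)^C$, $1\le s\le N$, $0<\delta\le1/2$ and $k\le(1/2-\delta)n$. Assume one of the following.*

*(a) Random centers. The points $z_1,\dots,z_N$ are independent and $V$-smooth, $N\ge n$, $x_i=z_i$ for $i\le n$, and*
$$n\ge C\delta^{-4}s\log(eN/s).$$

*(b) Arbitrary centers. The $z_j$ are fixed distinct points of $\Gamma$, the $x_i$ are independent and $V$-smooth, and*
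$$n\ge C\delta^{-2}s^2\log(eN).$$

*Then, with probability at least $1-1/n$ over the points, the following holds simultaneously for all data of the form (1). RIB, with the parameters in Appendix B, returns an $s$-sparse $\hat\alpha$ with*
$$\|\hat\alpha-\alpha^*\|_2\le 2^{L^C}\eta,$$
*in time polynomial in $L$ and the bit length of $(y,\eta)$.*

Case (a) with $N=n$ is the Gram matrix setting. It allows $s$ of order $\delta^4n/\log(1/\delta)$. Taking $L$ polynomial in $n,N,d,V$ gives polynomial time and precision. The fitted function is within $\sqrt{2s}\,\|\hat\alpha-\alpha^*\|_2$ of the true one everywhere on $\mathbb R^d$.

**Proof (sketch).** For each of many primes, choose a normalized combination of the associated waves. Pairwise independence makes the average of their absolute values nearly constant over the sample, uniformly over all choices. Hence no set can carry a disproportionate share of some combination for every prime. This gives (H1) and (H2), and Theorem 1 applies.

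**Corollary 1.** *Theorem 2 also holds, with complex coefficients and corruptions, for the sinusoidal features $G_{ij}=e^{\mathrm i\langle x_i,z_j\rangle}$.*

### 5.3 What cannot be improved

**Proposition 1.**

*(i) If $N\ge2s\ge2$ and $2s+2k>n$, then $\alpha^*$ is not identifiable, even when $e^*=0$.*

*(ii) Let $d=h=1$, let the centers include $0,\Delta,\dots,(s-1)\Delta$ for some $\Delta>0$, and let $0\le x_1\le\dots\le x_n\le1$ with $x_{n-k}>0$. On some data (1), any estimator of the clean response at $x_n$ has error at least*
$$\frac{\eta}{e\sqrt n}\left(\frac{x_n}{x_{n-k}}\right)^{s-1}.$$

Part (i) shows that Theorem 2(a) has the optimal breakdown point and, for $N=n$ and fixed $\delta$, the optimal order of $s$. For uniform covariates on $[0,1]$ and $k=\varepsilon n$, the ratio in (ii) tends to $1/(1-\varepsilon)$. Exponential amplification is therefore unavoidable in the generality of Theorem 2(b). We do not close the gap between this bound and $2^{L^C}$.

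# Appendix

## A Changing the parameter: proof of Theorem 1

In this appendix, $\mathrm{poly}$ means $\Lambda^{O(1)}$. An integer polynomial is *small* if its degree and the bit lengths of its coefficients are $\mathrm{poly}$. Minors of polynomial-size matrices with small entries are small, and such minors and ranks can be computed in polynomial time. We use two published results.

**Transcendence measure (Cijsouw 1974).** For each nonzero algebraic $\theta$ there is a constant $c_\theta$ such that every nonzero $P\in\mathbb Z[X]$ of degree at most $D$ and height at most $H$, where $D,H\ge1$, satisfies
$$|P(e^\theta)|\ge\exp\big(-c_\theta D^2(D+\log H)\big).$$

**Lattice reduction (Lenstra et al. 1982).** Given a basis of an integer lattice of rank $r$, one can compute in polynomial time a basis $p_1,\dots,p_r$ whose Gram–Schmidt vectors $p_j^\perp$ satisfy $\|p_i\|_2\le2^{r/2}\|p_j^\perp\|_2$ for all $i\le j$.

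**Lemma 1.** *A nonzero small polynomial $P$ satisfies $2^{-\mathrm{poly}}\le|P(q)|\le2^{\mathrm{poly}}$. If $\Phi_T$ has independent columns over $\mathbb Q(X)$, then the least singular value of $\Phi_T(q)$ is at least $2^{-\mathrm{poly}}$.*

**Proof.** The upper bound holds because $|q|\le1$. The product $\prod_{\nu^B=1}P(\nu X)$ equals $Q(X^B)$ for a nonzero small integer polynomial $Q$. Its value at $q$ is the value of $Q(Y^A)$ at $Y=e^\theta$, which has modulus at least $2^{-\mathrm{poly}}$. Each factor other than $P(q)$ has modulus at most $2^{\mathrm{poly}}$, which gives the lower bound. The last claim follows from Cramer's rule applied to a nonzero maximal minor. ∎

**Lemma 2.** *From $y$ and $\eta$ one can compute, in time polynomial in $\Lambda$ and their bit length, a matrix $Z(X)$ with $n$ rows, at most $n$ columns and small entries, such that:*

1. *$\operatorname{dist}(y,\operatorname{col}Z(q))\le2^{\mathrm{poly}}\eta$.*
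2. *If $\Phi_T$ has independent columns and $\operatorname{dist}(y,\operatorname{col}\Phi_T(q))\le\eta$, then $\operatorname{col}Z\subseteq\operatorname{col}\Phi_T$ over $\mathbb Q(X)$.*

**Proof.** Identify a vector $c(X)\in\mathbb Z[X]^n$ of degree at most $n\Lambda$ with its coefficient vector $(c_{ij})\in\mathbb Z^r$, where $r=n(n\Lambda+1)$. Compute Gaussian integers $\vartheta_{ij}$ within distance 1 of $q^jy_i/\eta$, and put $\vartheta(c)=\sum c_{ij}\vartheta_{ij}$. Then

$$\big|\vartheta(c)-c(q)^\top y/\eta\big|\le\sqrt r\,\|c\|_2. \tag{3}$$

Consider the rank-$r$ lattice of vectors $(c,\mathrm{Re}\,\vartheta(c),\mathrm{Im}\,\vartheta(c))$.

Let $T$ be as in part 2. By Cramer's rule, the left kernel of $\Phi_T(X)$ has a basis of vectors $c(X)$ whose entries are zero or signed minors of $\Phi$. Each has degree at most $n\Lambda$ and small entries. Since $c(q)$ annihilates $\operatorname{col}\Phi_T(q)$, we have $|c(q)^\top y|\le2^{\mathrm{poly}}\eta$. By (3), the corresponding lattice vectors have length at most $H_0=2^{\mathrm{poly}}$, where $H_0$ can be fixed in terms of $\Lambda$ alone.

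Compute a reduced basis. Let $j_0$ be the largest index with $\|p_{j_0}^\perp\|_2\le H_0$, or $j_0=0$ if there is none. A lattice vector whose last nonzero basis coefficient has index $j$ has length at least $\|p_j^\perp\|_2$. Hence $p_1,\dots,p_{j_0}$ generate every lattice vector of length at most $H_0$. They also have length at most $2^{r/2}H_0$ themselves. By (3), they correspond to vectors $c_1(X),\dots,c_{j_0}(X)$ with small entries and

$$|c_j(q)^\top y|\le2^{\mathrm{poly}}\eta. \tag{4}$$

Take a maximal subset of these that is independent over $\mathbb Q(X)$, and use it as the rows of a matrix $P(X)$. After permuting coordinates, write $P=[P_1,P_2]$ with $P_1$ square and nonsingular. Set

$$Z=\begin{bmatrix}-\operatorname{adj}(P_1)P_2\\ \det(P_1)I\end{bmatrix}.$$

If $P$ has no rows then $Z=I$, and if $P$ has rank $n$ then $Z$ has no columns.

The columns of $Z$ span $\ker P$. The row space of $P$ contains the left kernel of $\Phi_T$, which proves part 2. For part 1, subtract the vector $(P_1(q)^{-1}P(q)y,\,0)$ from $y$. The result lies in $\ker P(q)=\operatorname{col}Z(q)$. By (4) and Lemma 1, the subtracted vector has norm at most $2^{\mathrm{poly}}\eta$. ∎

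**Proof of Theorem 1.** Let $\Omega$ and $S$ be the true supports, and let $T$ index the corresponding columns of $\Phi$. By (H1) and Lemma 2, each column $\zeta$ of $Z$ equals $\Phi\beta_\zeta$ for a unique vector $\beta_\zeta(X)$ of rational functions supported in $T$. By Cramer's rule, its numerators have degree at most $E$. Let $T'\subseteq T$ be the union of the supports of these vectors.

Take a disc supplied by (H2), and a point $w$ in it. Definition 1 implies that $\Phi_T(w)$ has independent columns. Cramer's rule, with a minor that is nonzero at $w$, shows that $\beta_\zeta$ has no pole there. Thus $\beta_\zeta(w)$ is feasible for (2).

Every other feasible point is $\beta_\zeta(w)+(v,-G(w)v)$ with $v\ne0$. By the triangle inequality and Definition 1, it has a strictly larger objective. So (2) returns $\beta_\zeta(w)$. A nonzero entry of $\beta_\zeta$ vanishes at no more than $E$ of the chosen points. This disc therefore produces exactly $T'$, and that pair is kept.

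Since $q$ is transcendental, $\operatorname{col}Z(q)\subseteq\operatorname{col}\Phi_{T'}(q)$. By Lemma 2, the fit on $T'$ has residual at most $2^{\mathrm{poly}}\eta$. By (H1) and Lemma 1, all the fits in Step 3 can be computed in polynomial time with residuals accurate to within $\eta$. The selected fit $(\hat\alpha,\hat b)$ therefore satisfies

$$\|\Phi(q)(\hat\alpha-\alpha^*,\hat b-b^*)\|_2\le2^{\mathrm{poly}}\eta .$$

This difference uses at most $2s$ columns of $G$ and $2k$ columns of $I$. Applying (H1) and Lemma 1 once more gives the error bound. Finally, Step 2 solves polynomially many rational linear programs of polynomial size. ∎

## B Incoherence at imaginary bandwidths: proof of Theorem 2

By increasing $\delta$, we may assume $\delta=1/2-k/n$. Set

$$K=3\lceil\sqrt s\,\rceil\ \text{ in case (a)},\qquad K=3s\ \text{ in case (b)},\qquad \lambda=\frac{\delta n}{2K}.$$

Write $\omega_\ell=e^{2\pi\mathrm i/\ell}$. For each prime $\ell\le L^{1/4}$, RIB uses a disc of radius $L^{-7}$ whose center has $O(\log L)$ bits and lies within $L^{-7}$ of $\omega_\ell$.

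The analysis uses $R=\lceil C_1K/\delta^2\rceil$ primes. We choose the absolute constant $C_1$ first, and then choose $C$ much larger. Constants hidden by $O(\cdot)$ depend on neither. The sample size assumptions give $R\le n$. Put $\gamma=V/\sqrt L$, and note that $KR\gamma\le1$ and $n\gamma\le1$.

For $v\in\mathbb C^N$, define

$$f_{\ell,v}(u)=\sum_jv_j\,\omega_\ell^{\|u-t_j\|_2^2},\qquad M_\ell(v)=\mathbb E_u|f_{\ell,v}(u)|_1,\qquad g_{\ell,v}=|f_{\ell,v}|_1-M_\ell(v),$$

where $\mathbb E_u$ is the uniform average over $(\mathbb Z/\ell)^d$. Note that $(G(\omega_\ell)v)_i=f_{\ell,v}(u_i)$.

### B.1 Choosing the primes

If $u=\lfloor L\xi\rfloor$ comes from a $V$-smooth point and $m\le\sqrt L$, then

$$u\bmod m\ \text{ is within total variation }\gamma\text{ of uniform on }(\mathbb Z/m)^d. \tag{5}$$

Indeed, adding an independent uniform $t\in\{0,\dots,m-1\}^d$ makes the residue uniform. This amounts to shifting $\xi$ by $t/L$, which changes its law by at most $Vm/L$.

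**Lemma 3.** *There is a non-random set $\mathcal L$ of $R$ primes in $(L^{1/5},L^{1/4}]$ such that, with probability at least $1-1/(2n)$, the following hold for all $\ell\in\mathcal L$. The centers are distinct modulo $\ell$, and*

$$\|v_\Omega\|_1\le K\,M_\ell(v)\qquad\text{for all }v\text{ and all }|\Omega|\le2s. \tag{6}$$

*In case (a), moreover, $\|v\|_2\le\sqrt2\,M_\ell(v)$ for all $v$.*

**Proof.** The interval contains at least $L^{1/5}$ primes, since $L$ is large. Whenever the centers in use are distinct modulo $\ell$, the functions $\omega_\ell^{\|u-t_j\|_2^2}$ are orthonormal. This is because they are distinct characters, multiplied by constant phases and a common unimodular function. Consequently

$$\max_j|v_j|\le M_\ell(v)\le\sqrt2\,\|v\|_2. \tag{7}$$

In case (b), any two vectors $t_j$ differ in some coordinate by a nonzero integer of modulus at most $2L^2$. Such an integer has at most 10 prime factors above $L^{1/5}$. Discard these at most $10N^2$ primes and choose $R$ of the rest. Then (7) gives (6).

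In case (a), fix any $R$ primes in the interval. If $\{a,b\}\ne\{a',b'\}$ as multisets, some center appears in $t_a+t_b-t_{a'}-t_{b'}$ with coefficient $\pm1$ or $\pm2$. By (5), this vector vanishes modulo $\ell$ with probability at most $1/\ell+\gamma$. None of them vanishes, except with probability at most $RN^4(L^{-1/5}+\gamma)\le1/(2n)$.

On that event the centers are distinct modulo $\ell$, and expanding the fourth power gives $\mathbb E_u|f_{\ell,v}|^4\le2\|v\|_2^4$. Hölder's inequality yields

$$M_\ell(v)\ge\frac{(\mathbb E_u|f_{\ell,v}|^2)^{3/2}}{(\mathbb E_u|f_{\ell,v}|^4)^{1/2}}\ge\frac{\|v\|_2}{\sqrt2}.$$

Since $\|v_\Omega\|_1\le2\sqrt s\,\|v\|_2$, inequality (6) follows. ∎

### B.2 A uniform sieve bound

We use three standard facts (Boucheron et al. 2013, Chapters 6 and 11). Let the $u_i$ be independent, let the $\varepsilon_i$ be independent random signs, and let $Y=\sup_\phi\sum_i\phi(u_i)$ over a class of real functions.

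- *Symmetrization:* $\mathbb EY\le\sup_\phi\sum_i\mathbb E\phi(u_i)+2\,\mathbb E\sup_\phi\sum_i\varepsilon_i\phi(u_i)$.
- *Contraction:* replacing each $\phi$ by $|\phi|$ does not increase the last expectation.
- *Self-bounding inequality* (their Theorem 6.12): if $0\le\phi\le U$ throughout the class, then
$$\mathbb E\,e^{Y/U}\le e^{2\mathbb EY/U}. \tag{8}$$

**Lemma 4.** *Fix the centers, and let $(u_i)_{i\in I}$ come from $m$ independent $V$-smooth points. For each $\ell\in\mathcal L$, let $\mathcal V_\ell$ be a fixed compact set on which $\|v\|_1\le K$ and $M_\ell(v)\le3$. Suppose that $\mathbb E\sup_{v\in\mathcal V_\ell}|\sum_{i\in I}\varepsilon_if_{\ell,v}(u_i)|\le W$ for each $\ell$. Then, with probability at least $1-n^{-3}$,*

$$F_I:=\frac1R\sup_{(v_\ell)\in\prod_\ell\mathcal V_\ell}\ \sum_{i\in I}\Big|\sum_{\ell\in\mathcal L}g_{\ell,v_\ell}(u_i)\Big|=O\Big(m\sqrt{K/R}+W+\sqrt m+K\log n\Big).$$

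**Proof.** Both $|f_{\ell,v}|_1$ and $|g_{\ell,v}|$ are at most $2K$. Under uniform residues, $g_{\ell,v}$ has mean zero and second moment at most $2KM_\ell(v)\le6K$. By the Chinese remainder theorem, the functions for two different primes are then uncorrelated.

Apply (5) with modulus $\ell$ or $\ell\ell'$. Passing to the law of $u_i$ changes each of these second moments by at most $8K^2\gamma$. Therefore

$$\mathbb E\Big(\sum_\ell g_{\ell,v_\ell}(u_i)\Big)^2\le6KR+8K^2R^2\gamma\le14KR.$$

Symmetrize, and remove the outer absolute value by contraction. This gives

$$R\,\mathbb EF_I\le m\sqrt{14KR}+2\sum_\ell\mathbb E\sup_{v\in\mathcal V_\ell}\sum_{i\in I}\varepsilon_ig_{\ell,v}(u_i).$$

Each expectation on the right is at most $2W+3\sqrt m$, by contraction for the real and imaginary parts of $f_{\ell,v}$. Finally, apply (8) with $U=2K$ and Markov's inequality. ∎

### B.3 Applying the sieve to the two designs

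Define $\|v\|_{(\ell)}=\max\{M_\ell(v),\|v\|_1/K\}$ and

$$F=\frac1R\sup_{\|v_\ell\|_{(\ell)}\le1}\ \sum_{i=1}^n\Big|\sum_{\ell\in\mathcal L}g_{\ell,v_\ell}(u_i)\Big|.$$

**Lemma 5.** *With probability at least $1-1/n$, the conclusions of Lemma 3 hold and $F\le\delta n/8$.*

**Proof.** For a set $I$ of $m$ rows, put $\sigma_j=\sum_{i\in I}\varepsilon_iG_{ij}(\omega_\ell)$. Hoeffding's inequality gives $\Pr(|\sigma_j|>t)\le4e^{-t^2/(4m)}$.

*Case (b).* Take $I=[n]$ and let $\mathcal V_\ell$ be the unit ball of $\|\cdot\|_{(\ell)}$. Since $|\sum_jv_j\sigma_j|\le K\max_j|\sigma_j|$, we may take $W=O(K\sqrt{n\log(eN)})$. Lemma 4 gives

$$F=O\big(\delta n/\sqrt{C_1}+s\sqrt{n\log(eN)}\big)\le\delta n/8 .$$

*Case (a).* Here the centers depend on the covariates. Split $[n]$ into $J=\lceil C_1/\delta^2\rceil$ blocks of nearly equal size. Since $\delta^4n\ge C$, each block has size between $\sqrt n$ and $2n/J$. On the event of Lemma 3, all the unit balls lie in

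$$\mathcal V=\{v:\|v\|_1\le K,\ \|v\|_2\le2\}.$$

For the rows in a block $I$ of size $m$, we treat the centers outside and inside $I$ separately.

*Centers outside $I$.* Condition on these centers, and suppose they are distinct modulo every $\ell\in\mathcal L$. By (7), Lemma 4 applies to the vectors of $\mathcal V$ supported outside $I$. For every $t\ge0$,

$$\sup_{v\in\mathcal V}\Big|\sum_jv_j\sigma_j\Big|\le Kt+2\Big(\sum_j(|\sigma_j|-t)_+^2\Big)^{1/2},\qquad \mathbb E(|\sigma_j|-t)_+^2\le16m\,e^{-t^2/(4m)}.$$

Choosing $t^2=4m\log(N/s)$ gives $W=O(\sqrt{ms\log(eN/s)})$. So, on the event of Lemma 3 and outside a further event of probability $Jn^{-3}$,

$$\sum_IF_I=O\Big(n\sqrt{K/R}+\sqrt{Jns\log(eN/s)}+JK\log n\Big)\le\delta n/16. \tag{9}$$

For the last term we used $K\le6\delta^2\sqrt{n/C}$ and $\delta n\ge n^{3/4}$.

*Centers inside $I$.* Fix $\ell$, and let $G_{II}$ be the diagonal block of $G(\omega_\ell)$. For $P\subseteq I$, let $G^P$ keep the entries of $G_{II}$ in $P\times(I\setminus P)$ and set the rest to zero. Averaging over all subsets $P$ gives

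$$G_{II}=\mathrm{Id}+4\,\mathbb E_PG^P .$$

Set $Y_P=\sup_{\|v\|_2\le1}\|G^Pv\|_1$ if the centers in $I\setminus P$ are distinct modulo $\ell$, and $Y_P=0$ otherwise.

Condition on those centers. The rows indexed by $P$ are then independent. Each contributes at most $2\sqrt m$, and at most 3 in expectation by (5) and (7). A randomly signed sum of these rows has expected Euclidean norm at most $m$. Symmetrization and contraction therefore bound the conditional mean of $Y_P$ by $3m+4m$. By (8),

$$\mathbb E\exp\big(Y_P/(2\sqrt m)\big)\le e^{7\sqrt m}.$$

Jensen's inequality gives the same bound for $\mathbb E_PY_P$ in place of $Y_P$. Thus $\mathbb E_PY_P\le16m$, except with probability $e^{-\sqrt m}\le n^{-4}$. Take a union bound over the at most $n^2$ pairs $(I,\ell)$. On the event of Lemma 3, we obtain $\|G_{II}v\|_1\le66m\|v\|_2$ for all of them and all $v$.

*Combining the parts.* For $i\in I$, the triangle inequality and (7) give

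$$|g_{\ell,v}(u_i)-g_{\ell,v_{I^c}}(u_i)|\le|f_{\ell,v_I}(u_i)|_1+\sqrt2\,\|v_I\|_2 .$$

For $v\in\mathcal V$, the sum of the right side over all rows is at most

$$68\cdot\frac{2n}{J}\sum_I\|v_I\|_2\le\frac{272\,n}{\sqrt J}\le\frac{\delta n}{16}.$$

Together with (9), this proves $F\le\delta n/8$. The total failure probability is at most $1/(2n)+2n^{-2}\le1/n$. ∎

### B.4 Verifying (H1) and (H2)

Work on the event of Lemma 5. We claim that for every $\tau\in[-1,1]^n$ there is a prime $\ell\in\mathcal L$ such that

$$\sum_i\tau_i\,|(G(\omega_\ell)v)_i|_1\ \ge\ M_\ell(v)\sum_i\tau_i-\frac{\delta n}8\|v\|_{(\ell)}\qquad\text{for all }v. \tag{10}$$

Otherwise each prime has a vector with $\|v_\ell\|_{(\ell)}=1$ and $\sum_i\tau_ig_{\ell,v_\ell}(u_i)<-\delta n/8$. Averaging over the primes then gives $F>\delta n/8$, a contradiction.

*(H1).* Let $|S|\le2k$, and let $\tau$ be the indicator of $S^c$. Then $\sum_i\tau_i\ge2\delta n$. Choose $\ell$ as in (10). By (6), a nonzero $2s$-sparse $v$ has $\|v\|_{(\ell)}=M_\ell(v)>0$. So (10) shows that $G(\omega_\ell)v$ does not vanish outside $S$. The relevant columns of $\Phi$ are independent at $\omega_\ell$, and hence over $\mathbb Q(X)$.

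*(H2).* Let $|\Omega|\le s$ and $|S|\le k$. Take $\tau=-1$ on $S$ and $\tau=1$ elsewhere, so that again $\sum_i\tau_i\ge2\delta n$. Choose $\ell$ as in (10), and let $w$ lie in its disc.

We have $\deg G\le4dL^4\le L^5$ and $|w-\omega_\ell|\le2L^{-7}$. Each entry of $G(w)-G(\omega_\ell)$ therefore has modulus at most $6L^{-2}\le\delta/(16K)$. Replacing $\omega_\ell$ by $w$ changes the left side of (10) by at most $(\delta n/8)\|v\|_{(\ell)}$. Also, (6) gives $2\lambda\|v_\Omega\|_1\le\delta nM_\ell(v)$.

For $v\ne0$, the right side of Definition 1 minus its left side is therefore

$$\begin{aligned}
&\lambda\|v\|_1-2\lambda\|v_\Omega\|_1+\sum_i\tau_i|(G(w)v)_i|_1\\
&\qquad\ge\frac{\delta n}{2}\cdot\frac{\|v\|_1}{K}+\delta n\,M_\ell(v)-\frac{\delta n}{4}\|v\|_{(\ell)}\ \ge\ \frac{\delta n}4\|v\|_{(\ell)}>0 .
\end{aligned}$$

Both hypotheses hold. Theorem 1 with $\Lambda=L^5$ completes the proof of Theorem 2. ∎

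### B.5 Proof of Corollary 1

With $q=e^{-\mathrm i/(2L^2)}$, we have

$$e^{\mathrm i\langle x_i,z_j\rangle}=e^{\mathrm i\|x_i\|_2^2/2}\;G_{ij}(q)\;e^{\mathrm i\|z_j\|_2^2/2}.$$

The outer factors are known and unimodular, so they preserve supports and Euclidean norms. Remove the row factors from $y$, with total rounding error at most $\eta$. Conditions (H1) and (H2) do not involve $q$, so Theorem 1 applies with noise bound $2\eta$. Finally, undo the column factors in the output, again to accuracy $\eta$. ∎

## C Limits of recovery: proof of Proposition 1

(i) Since $2s>\max(n-2k,0)$, some nonzero $2s$-sparse $v$ makes $Gv$ vanish on $\max(n-2k,0)$ coordinates. Write $v=\alpha-\alpha'$ with $\alpha,\alpha'$ both $s$-sparse, and $Gv=b'-b$ with $b,b'$ both $k$-sparse. Then $G\alpha+b=G\alpha'+b'$.

(ii) The function $f(x)=e^{-x^2}(e^{2\Delta x}-1)^{s-1}$ is a combination of the $s$ given Gaussians. The function $e^{2\Delta x}-1$ is convex and vanishes at 0. Hence, for $i\le n-k$,

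$$0\le f(x_i)\le e\,(x_{n-k}/x_n)^{s-1}f(x_n).$$

Scale $f$ so that its first $n-k$ values have Euclidean norm $\eta$. Then $y=0$ is consistent with both signals $f$ and $-f$: the noise cancels the first $n-k$ values and the corruption cancels the rest. On one of the two instances, any estimate errs at $x_n$ by at least $f(x_n)$. By the last display, this is at least the stated bound. ∎
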